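\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sym}{\R^{n\times n}_{\mathrm{sym}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Diag}{Diag}

\title{The Best Convex Spectral Bound for Sparse Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shu showed that the largest root of a characteristic coefficient is a lower bound for a quadratic program with a sparsity constraint. This bound is convex and basis invariant. We ask how much better a bound with these two properties can be. For sparse linear regression, the gain is at most the effect of allowing one more variable. For sparse PCA, it is at most a constant factor, although nonconvex bounds can gain an unbounded factor. When the effective rank is small we find the best convex bound asymptotically, and the gain ranges from $1$ to $\pi/2$. For $n\times n$ matrices of trace zero and sparsity $k$, the largest possible gain has order $\sqrt{\min\{k,\log(en/k)\}}$. We also determine the best convex bound of every such matrix up to a doubly logarithmic factor.
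\end{abstract}

\maketitle

\section{Introduction}
\subsection{Problem Setup}
Fix integers $2\le k\le n$. The maximum $k$-sparse eigenvalue of $A\in\Sym$ is
\[
\lambda^{(k)}(A)=\max\{x\T Ax:\ \|x\|=1,\ |\supp(x)|\le k\}.
\]
When $A$ is positive semidefinite (PSD), computing it is the sparse PCA problem. Shu \cite{Shu} studied this and related programs through the characteristic coefficient
\[
c_n^k(X)=\sum_{|S|=k}\det(X|_S).
\]
The largest root $\eta(A)$ of $t\mapsto c_n^k(tI-A)$ is at most $\lambda^{(k)}(A)$, and his greedy conditioning heuristic finds a sparse vector that attains at least this value. We call $\eta$ the \emph{root bound}.

The root bound depends only on the eigenvalues of $A$. It is also convex, because $c_n^k$ is hyperbolic, and this is what lets the method extend to programs with several constraints. These two properties suggest a class of competitors.

\begin{defi}
A \emph{convex spectral bound} is a convex function $f:\Sym\to\R$ such that $f(UAU\T)=f(A)\le\lambda^{(k)}(A)$ for every symmetric $A$ and orthogonal $U$. We write $\kappa$ for the pointwise supremum of all such functions.
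\end{defi}

Our question is how much larger than $\eta$ the function $\kappa$ can be.

The closest earlier work concerns \emph{$k$-locally PSD} matrices, whose $k\times k$ principal submatrices are all PSD. Blekherman, Dey, Shu and Sun \cite{BDSS} placed their spectra in a hyperbolicity cone, and showed that the inclusion is strict for $2\le k\le n-2$. In that range the set of spectra is not convex \cite{Koz,ABDLR1}. Johnston, Moein, Pereira and Plosker \cite{JMPP} studied the dual objects, namely the matrices that have factor width at most $k$ in every orthonormal basis. They obtained a sufficient condition from the same hyperbolicity cone, and showed that it is necessary for $k\in\{1,n-1,n\}$. We know of no earlier estimate, for large $n$, of the gap between this cone and the convex hull of the spectra. That gap is what $\kappa/\eta$ measures.

To state the answer, let $g_1,g_2,\dots$ be independent standard Gaussians. For a PSD matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, define
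\[
\cG(A)=\frac{\pi}{2}\,\max\Big\{\Big(\EE\sqrt{\textstyle\sum_a\lambda_aw_ag_a^2}\Big)^2:\ w\ge0,\ \textstyle\sum_aw_a=1\Big\}.
\]
Taking $w_1=1$, and using Jensen's inequality, shows that $\lambda_1\le\cG(A)\le\frac\pi2\lambda_1$. For $m\ge k$, let
\[
\ell_m=\min\{k,\log(em/k)\}.
\]
The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

\begin{theorem}\label{thm:main}
The best convex spectral bound has the following properties.
\begin{enumerate}
\item[(a)] If $A$ is PSD, then $\eta(A)\le\kappa(A)\le C\eta(A)$.
\item[(b)] Along any sequence of nonzero PSD matrices with $k=o(n)$ and $\tr A=o(k\lambda_1)$,
\[
\eta(A)=(1+o(1))\frac kn\lambda_1,\qquad \kappa(A)=(1+o(1))\frac kn\,\cG(A).
\]
\item[(c)] For all $2\le k\le n$,
\[
c\sqrt{\ell_n}\ \le\ \max_{A\ne0,\ \tr A=0}\ \frac{\kappa(A)}{\eta(A)}\ \le\ C\sqrt{\ell_n}.
\]
\end{enumerate}
\end{theorem}

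Adding $tI$ to $A$ adds $t$ to both bounds, so the trace condition in (c) is only a normalization.

\subsection{Contributions}
The improvements on the root bound come from two inequalities for the eigenvalues of locally PSD matrices. Neither holds on the whole hyperbolicity cone. Theorem~\ref{thm:gauss} controls the most negative eigenvalues with an asymptotically sharp constant. Theorem~\ref{thm:tail} says that a locally PSD matrix is closer to low rank than hyperbolicity implies. It leads to a formula for $\kappa(A)$, for every $A$ of trace zero, that is accurate to a factor $O(1+\log\ell_n)$. We do not remove this last factor.

For the upper bounds on $\kappa$, we add negative eigenvalues to $A$ in directions that penalize sparse vectors. Convexity then lets us average these eigenvalues away at little cost. A nonconvex bound is not subject to this argument, and we deduce that the spectra of locally PSD matrices can be far from their convex hull.

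Sparse linear regression behaves differently. There, no basis invariant bound, convex or not, exceeds the root bound of degree $k+1$.

\subsection{Paper Layout}
Section~\ref{sec:cones} restates the question in terms of cones and proves some basic estimates. Sections~\ref{sec:reg}, \ref{sec:pca} and~\ref{sec:indef} state the results for regression, PCA and indefinite matrices. The next three sections prove them, together with Theorem~\ref{thm:main}. The last section lists what remains open.

\section{Basis Invariant Relaxations}\label{sec:cones}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms. Let $\cP$ be the cone of $k$-locally PSD matrices, and let
\[
\cK=\conv\{UWU\T:\ W\in\cP,\ U\text{ orthogonal}\}.
\]
This is the smallest convex, basis invariant set containing $\cP$. It is a closed cone, since the matrices of trace one form a compact base of $\cP$. The hyperbolicity cone of $c_n^k$ is
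\[
\cH=\cH_k=\{X:\ c_n^j(X)\ge0\text{ for }1\le j\le k\}.
\]
It is convex and contains $\cP$; see \cite{Ren,BDSS} for this and the other standard facts that we use about it. Hence $\cP\subseteq\cK\subseteq\cH$. The least $t$ with $tI-A\in\cP$ is $\lambda^{(k)}(A)$, and the least $t$ with $tI-A\in\cH$ is $\eta(A)$.

\begin{lemma}
We have $\kappa(A)=\min\{t:\ tI-A\in\cK\}$.
\end{lemma}
\begin{proof}
The right side is a convex spectral bound. Conversely, let $f$ be any such bound, and let $tI-A=\sum_i\theta_iU_iW_iU_i\T$ be a convex combination with $W_i\in\cP$. Then $f(A)\le\sum_i\theta_if(tI-W_i)\le t$.
\end{proof}

It follows that $\kappa$ is subadditive, positively homogeneous and monotone in the PSD order. Replacing $A$ by an average of matrices $UAU\T$ cannot increase $\kappa$.

The next lemma is Maurey's sampling argument \cite{Pis}. Random sparsification was applied to locally PSD matrices in \cite{BDMS}. For $W\in\cP$, put $|y|_W=\sum_i\sqrt{W_{ii}}\,|y_i|$.

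\begin{lemma}\label{lem:sample}
Let $W\in\cP$ and $y,z\in\R^n$, with $|\supp(z)|\le k/2$. Then
\begin{align}
-(k-1)\,y\T Wy&\le|y|_W^2,\label{eq:one}\\
|z\T Wy|&\le\sqrt{z\T Wz}\,\Big(\sqrt{|y\T Wy|}+\sqrt{2/k}\;|y|_W\Big).\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
By continuity we may assume that $y\ne0$ and all $W_{ii}>0$. Let $\xi$ equal $|y|_W\operatorname{sign}(y_i)/\sqrt{W_{ii}}$ times the $i$th basis vector with probability $\sqrt{W_{ii}}|y_i|/|y|_W$. Then $\EE\xi=y$ and $\xi\T W\xi=|y|_W^2$. Let $\hat y$ be the average of $s$ independent copies of $\xi$. If $|\supp(z)|+s\le k$, then for every real $t$,
\[
0\le\EE\,(tz+\hat y)\T W(tz+\hat y)=t^2z\T Wz+2t\,z\T Wy+\Big(1-\frac1s\Big)y\T Wy+\frac1s|y|_W^2.
\]
For \eqref{eq:one}, take $z=0$ and $s=k$. For \eqref{eq:two}, take $s=\lceil k/2\rceil$ and use that the discriminant is nonpositive.
\end{proof}

We also need the size of the root bound. The upper estimate below is a standard use of the barrier method.

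\begin{lemma}\label{lem:root}
If $A$ is PSD, then $\max\{k\lambda_1,\tr A\}\le n\eta(A)\le(\sqrt{k\lambda_1}+\sqrt{\tr A})^2$.
\end{lemma}
\begin{proof}
Matrices in $\cH$ have nonnegative trace, so $n\eta(A)\ge\tr A$. For a unit vector $v$ we have $c_n^k(tI-vv\T)=\binom nkt^{k-1}(t-k/n)$. Monotonicity of $\eta$ then gives $n\eta(A)\ge k\lambda_1$.

For the upper bound we use the following fact \cite{MSS,Rav}. Suppose that $f$ is real rooted of degree at least two, that $s$ exceeds its roots, and that $f(s)/f'(s)\ge\alpha>0$. Then $s-\alpha$ exceeds the roots of $f'$, and $f'(s-\alpha)/f''(s-\alpha)\ge\alpha$.

Assume $A\ne0$. Let $f(t)=\det(tI-A)$, $s>\lambda_1$ and $u=\tr A/(s-\lambda_1)$. Then $f'(s)/f(s)\le(n+u)/s$. Since $c_n^k(tI-A)$ is a multiple of $f^{(n-k)}(t)$, applying the fact $n-k$ times gives
\[
\eta(A)\le s-\frac{(n-k)s}{n+u}\le\frac{s(k+u)}{n}.
\]
Now take $s=\lambda_1+\sqrt{\lambda_1\tr A/k}$.
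\end{proof}

\section{Sparse Linear Regression}\label{sec:reg}
Let $Z$ be a matrix with $n$ columns and let $b$ be a response vector. Write $v_k(Z,b)$ for the largest squared norm of the projection of $b$ onto the span of $k$ columns of $Z$. This is the least $t\ge0$ for which
\[
X(t)=tZ\T Z-Z\T bb\T Z
\]
lies in $\cP$. Shu \cite{Shu} showed that if $Z$ has rank at least $j$, then the largest root of $c_n^j(X(t))$ is
\[
\eta_j(Z,b)=\frac{c_n^j(Z\T(I+bb\T)Z)}{c_n^j(Z\T Z)}-1,
\]
and that this number is at most $v_j(Z,b)$. It does not change when $Z$ is replaced by $ZU$ with $U$ orthogonal. For $t\ge0$, the matrix $X(t)$ has at most one negative eigenvalue, and for such matrices very little is lost.

\begin{theorem}\label{thm:oneneg}
Let $k<n$. If $X\in\cH_{k+1}$ has at most one negative eigenvalue, then $U\T XU\in\cP$ for some orthogonal $U$. Consequently, if $Z$ has rank at least $k+1$, then
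\[
\eta_k(Z,b)\le\min_{U\text{ orthogonal}}v_k(ZU,b)\le\eta_{k+1}(Z,b).
\]
\end{theorem}

The proof uses the diagonal rescalings of $I-\frac1k\mathbf 1\mathbf 1\T$. It was conjectured in \cite{BDSS} that these realize every spectrum on the boundary of $\cH_k$ with exactly one negative entry. The conjecture was disproved in \cite{ABDLR2}. Theorem~\ref{thm:oneneg} shows that these matrices do suffice if we give up one degree and allow eigenvalues to be raised.

\section{Sparse PCA}\label{sec:pca}
With several negative eigenvalues, the hyperbolicity cone misses a convex inequality. Let $W_-$ be the PSD matrix obtained by applying $t\mapsto\max\{-t,0\}$ to the eigenvalues of $W$.

\begin{theorem}\label{thm:gauss}
Every $W\in\cK$ satisfies $(k-1)\,\cG(W_-)\le\tr W$.
\end{theorem}

For a projection $P$ of rank $q$, concavity and symmetry show that uniform weights are optimal, so
\[
\cG(P)=\frac{\pi}{q}\cdot\frac{\Gamma((q+1)/2)^2}{\Gamma(q/2)^2}.
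\]
This equals $1$, $\pi^2/8$ and $4/3$ for $q=1,2,3$, and it tends to $\pi/2$. The constant comes from the Gaussian averaging in the little Grothendieck inequality. Indeed, $\sqrt{\pi/2}\,\EE\|Tg\|$ is the $1$-summing norm of an operator $T$ on Hilbert space \cite{Gar}.

For matrices of small rank, Theorem~\ref{thm:gauss} is asymptotically the only constraint.

\begin{theorem}\label{thm:lowrank}
For every $\epsilon>0$ there is a positive integer $C_\epsilon$ with the following property. If $A$ is PSD of rank $q\ge1$ and $N=C_\epsilon q<n$, then
\[
\kappa(A)\le(1+\epsilon)\,\cG(A)\,\frac{(\sqrt k+\sqrt N)^2}{n-N}.
\]
\end{theorem}

\begin{cor}\label{cor:psd}
If $A$ is PSD, then $n\kappa(A)\le C(k\lambda_1+\tr A)$.
\end{cor}

Convexity is essential here, as a pigeonhole argument shows. Much finer results of this kind are due to Klartag \cite{Kla}.

\begin{lemma}\label{lem:nonconvex}
If $5^q\le n/k$, then every projection $P$ of rank $q$ has $\lambda^{(k)}(P)\ge3qk/(8n)$.
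\end{lemma}

Take $q=\lfloor\log_5(n/k)\rfloor$, and consider the vector with $q$ entries equal to $t-1$ and the rest equal to $t$. It lies in the convex hull of the spectra of $k$-locally PSD matrices once $t\ge C(k+q)/n$. It is itself such a spectrum only if $t\ge3qk/(8n)$. The two thresholds differ by a factor of at least $c\ell_n$, which makes the nonconvexity of \cite{Koz,ABDLR1} quantitative.

\section{Indefinite Matrices}\label{sec:indef}
Let $s_1(X)\ge\dots\ge s_n(X)$ be the singular values of $X$, and let
\[
\tau_m(X)=\Big(\sum_{i>m}s_i(X)^2\Big)^{1/2}.
\]
This is the Frobenius distance from $X$ to the matrices of rank at most $m$. On $\cH$ one has $\tau_k(W)\le C\tr W/\sqrt k$. Locally PSD matrices satisfy a stronger inequality.

\begin{theorem}\label{thm:tail}
Let $W\in\cP$ and $1\le\ell\le\lfloor k/2\rfloor$. If $m\ge ke^{6\ell}$, then
\[
\tau_m(W)\le\frac{5\tr W}{\sqrt{k\ell}}.
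\]
\end{theorem}

A similar square root of a logarithm appears in the Erd\H os--Spencer theorem on the discrepancy of small induced subgraphs \cite{ES}. That theorem concerns $\pm1$ matrices and finds a deviation of either sign. Here the entries are arbitrary and the deviation must be negative.

Up to the factor mentioned in the introduction, these inequalities account for the whole difference between $\cK$ and $\cH$. For $0\le j\le J=\lfloor\log_2k\rfloor$, let
\[
m_j=k\,2^{2^j},\qquad\beta_j(A)=\frac{\sqrt{k2^j}}{n}\,\tau_{m_j}(A).
\]
Only $O(1+\log\ell_n)$ of the numbers $\beta_j(A)$ are nonzero.

\begin{theorem}\label{thm:formula}
If $\tr A=0$, then
\[
c\Big(\eta(A)+\max_j\beta_j(A)\Big)\le\kappa(A)\le C\Big(\eta(A)+\sum_j\beta_j(A)\Big).
\]
\end{theorem}

A matrix has \emph{factor width} at most $k$ if it is a sum of matrices $xx\T$ with $|\supp(x)|\le k$. Such matrices form the dual cone of $\cP$. Duality gives the order of the largest operator norm ball around $I$ in the set studied in \cite{JMPP}, in the real case.

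\begin{cor}\label{cor:fw}
If $X\in\Sym$ and $\|X\|\le c\sqrt{k\ell_n/n}$, then $I+X$ has factor width at most $k$. This radius is optimal up to a constant factor.
\end{cor}

\section{Proofs for Section~\ref{sec:reg} on Sparse Linear Regression}
\begin{proof}[Proof of Theorem~\ref{thm:oneneg}]
If $X$ is PSD there is nothing to prove. Otherwise let its eigenvalues be $\mu_1\ge\dots\ge\mu_{n-1}\ge0$ and $-\nu<0$. Write $e_j$ for the elementary symmetric polynomials. The condition $X\in\cH_{k+1}$ says that $e_j(\mu)\ge\nu e_{j-1}(\mu)$ for $1\le j\le k+1$.

Consider independent Bernoulli variables with means $\mu_i/(\mu_i+\nu)$. Their sum equals $j$ with probability proportional to $e_j(\mu)\nu^{-j}$, so it has a mode that is at least $k+1$. By Darroch's theorem \cite{Dar}, every mode of such a sum is within $1$ of its mean. Therefore $\sum_i\mu_i/(\mu_i+\nu)\ge k$.

Let $v=(\sqrt{\mu_1},\dots,\sqrt{\mu_{n-1}},0)$ and $W=\Diag(\mu,0)-\frac1kvv\T$. By Cauchy--Schwarz, $W\in\cP$. Since $W\preceq\Diag(\mu,0)$, its $i$th largest eigenvalue is at most $\mu_i$ for $i<n$. Moreover,
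\[
\det(W+\nu I)=\nu\prod_i(\mu_i+\nu)\cdot\Big(1-\frac1k\sum_i\frac{\mu_i}{\mu_i+\nu}\Big)\le0,
\]
so its smallest eigenvalue is at most $-\nu$. Raising the eigenvalues of $W$ to those of $X$ adds a PSD matrix, so the result is still in $\cP$. This proves the first claim.

If $Z$ has rank at least $k+1$, then $Z\T Z$ is interior to $\cH_{k+1}$. The largest root $t=\eta_{k+1}(Z,b)\ge0$ therefore satisfies $X(t)\in\cH_{k+1}$. The first claim gives $U$ with $U\T X(t)U\in\cP$, which means that $v_k(ZU,b)\le t$. The other inequality is Shu's bound applied to $ZU$.
\end{proof}

\section{Proofs for Section~\ref{sec:pca} on Sparse PCA}
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
First let $W\in\cP$ have negative eigenvalues $-\nu_a$, with orthonormal eigenvectors $v_a$. Given weights $w_a\ge0$ of sum at most one, put $y=\sum_a\sqrt{w_a}\,g_av_a$. By \eqref{eq:one} and Cauchy--Schwarz,
\[
\sqrt{k-1}\;\EE\sqrt{\textstyle\sum_a\nu_aw_ag_a^2}\le\EE|y|_W=\sqrt{\frac2\pi}\sum_i\sqrt{W_{ii}\,\EE y_i^2}\le\sqrt{\frac2\pi\tr W}.
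\]
This is the desired inequality.

To extend it to $\cK$, it suffices to show that $W\mapsto\cG(W_-)$ is convex. The function $\rho(x)=\sqrt{\pi/2}\,\EE(\sum_ax_a^2g_a^2)^{1/2}$ is a norm on $\R^n$. Let $\rho^*$ be its dual norm. Exchanging two maxima gives
\[
\cG(A)=\max_{\|x\|=1}\rho\big((\sqrt{\lambda_a}\,x_a)_a\big)^2=\max_{\rho^*(\psi)\le1}\sum_a\lambda_a\psi_a^2.
\]
So $\cG$ is a symmetric, monotone and sublinear function of the eigenvalues. Hence $\cG(W_-)$ is a symmetric convex function of the eigenvalues of $W$. Every such function is convex in $W$ \cite{Dav}.
\end{proof}

For the converse we need a weighted form of the random embedding of Euclidean space into $\ell_1$, due to Figiel, Lindenstrauss and Milman \cite{FLM}.

\begin{lemma}\label{lem:embed}
For every $\epsilon>0$ there is a positive integer $C_\epsilon$ with the following property. Let $\Lambda$ be a positive definite diagonal $q\times q$ matrix, $N=C_\epsilon q$ and $\gamma=(1+\epsilon)\cG(\Lambda)$. Then some linear map $L:\R^q\to\R^N$ satisfies, for all $y$,
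\[
\frac1N\|Ly\|^2\le\gamma\|y\|^2,\qquad\frac1N\|Ly\|_1\ge\sqrt{y\T\Lambda y}.
\]
\end{lemma}
\begin{proof}
Let $w$ attain the maximum in $\cG(\Lambda)$, and put $R=(\sum_a\lambda_aw_ag_a^2)^{1/2}$. The one-sided derivative of $\EE R$, as $w$ moves towards the $a$th vertex of the simplex, is nonpositive. Since $R$ is concave in $w$, monotone convergence lets us differentiate under the expectation. This gives
\[
\EE[\lambda_ag_a^2/R]\le\EE R\quad\text{for every }a.
\]

Fix $0<\delta\le1/8$ and let $\phi(g)=\delta+(1-\delta)R/\EE R$. Draw $g'$ with density $\phi$ relative to the Gaussian measure, and set $\xi=\sqrt{\pi/2}\,g'/\phi(g')$. For $p\ge1$,
\[
\EE|\langle\xi,y\rangle|^p=(\pi/2)^{p/2}\,\EE\big[|\langle g,y\rangle|^p\phi(g)^{1-p}\big].
\]
Thus $\EE|\langle\xi,y\rangle|=\|y\|$, and $\xi$ is subgaussian with constant $C/\delta$. The matrix $\Sigma=\EE\xi\xi\T$ is diagonal by symmetry, and
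\[
\lambda_a\Sigma_{aa}\le\frac\pi2\cdot\frac{\EE R}{1-\delta}\,\EE[\lambda_ag_a^2/R]\le\frac{\cG(\Lambda)}{1-\delta}.
\]

Take $N$ independent copies $\xi_i$, and a $\delta$-net of the unit sphere with at most $(3/\delta)^q$ points. Suppose that $N/q$ is large enough in terms of $\delta$. By Bernstein's inequality and a union bound, we can fix the $\xi_i$ so that the empirical means of $|\langle\xi,y\rangle|$ and $\langle\xi,y\rangle^2$ are within $\delta$ of their expectations on the net. The first mean is a seminorm in $y$ and the second is a quadratic form. The usual net estimates \cite[Chapter 4]{Ver} therefore give
\[
\frac1N\sum_i|\langle\xi_i,y\rangle|\ge(1-3\delta)\|y\|,\qquad\frac1N\sum_i\xi_i\xi_i\T\preceq\Sigma+2\delta I.
\]
Set $(Ly)_i=\langle\xi_i,\Lambda^{1/2}y\rangle/(1-3\delta)$. Since $\|\Lambda\|\le\cG(\Lambda)$, this map works when $\delta$ is small in terms of $\epsilon$.
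\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowrank}]
Apply Lemma~\ref{lem:embed} to the positive eigenvalues of $A$. Let $n'=N\lfloor n/N\rfloor$, and split $[n']$ into $N$ equal blocks. Let $F\subseteq\R^n$ consist of the vectors that are constant on each block and vanish outside $[n']$. Define $L':\R^q\to F$ by placing $(Ly)_i/\sqrt{\gamma n'}$ on block $i$. Then
\[
\|L'y\|\le\|y\|,\qquad\sqrt{y\T\Lambda y}\le\sqrt{\gamma/n'}\,\|L'y\|_1.
\]
In particular $L'$ is injective. Let $E$ be its range, and let $A'$ be the PSD matrix with range $E$ such that $(L'y)\T A'(L'y)=y\T\Lambda y$. Since $L'$ is a contraction, the min-max theorem shows that the eigenvalues of $A'$ dominate those of $A$. Hence $\kappa(A)\le\kappa(A')$.

Let $P_E$ and $P_F$ be the orthogonal projections, and let $Q=P_F-P_E$. Averaging over blocks does not increase the $\ell_1$ norm. So every $k$-sparse unit vector $x$ satisfies
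\[
\|P_Ex\|_1\le\|P_Fx\|_1+\|Qx\|_1\le\sqrt k+\sqrt{n'}\,\|Qx\|.
\]
Put $\sigma=\sqrt k+\sqrt N$. By Cauchy--Schwarz,
\[
x\T A'x\le\frac{\gamma}{n'}\big(\sqrt k+\sqrt{n'}\|Qx\|\big)^2\le\frac{\gamma\sigma\sqrt k}{n'}+\frac{\gamma\sigma}{\sqrt N}\,x\T Qx.
\]
Since $\kappa\le\lambda^{(k)}$, we get $\kappa(A'-\gamma\sigma Q/\sqrt N)\le\gamma\sigma\sqrt k/n'$.

Now average over the orthogonal maps that fix $E$ pointwise. This leaves $A'$ unchanged and replaces $Q$ by $\frac{N-q}{n-q}(I-P_E)\preceq\frac NnI$. Therefore
\[
\kappa(A')\le\frac{\gamma\sigma\sqrt k}{n'}+\frac{\gamma\sigma\sqrt N}{n}\le\frac{\gamma\sigma^2}{n-N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psd}]
Let $P_q$ project onto the top $q$ eigenvectors of $A$. If $C_1q\le n/2$, then Theorem~\ref{thm:lowrank} with $\epsilon=1$ gives $n\kappa(P_q)\le C(k+q)$. Otherwise the same bound follows from $\kappa(P_q)\le1$. Apply subadditivity to $A=\sum_q(\lambda_q-\lambda_{q+1})P_q$, where $\lambda_{n+1}=0$.
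\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Part (a) follows from Corollary~\ref{cor:psd} and Lemma~\ref{lem:root}. That lemma also gives the estimate for $\eta$ in (b).

Let $t=\kappa(A)$ and $W=tI-A\in\cK$. The eigenvalues of $W_-$ are $\max\{\lambda_a-t,0\}$, so $\cG(W_-)\ge\cG(A)-\pi t/2$. Theorem~\ref{thm:gauss} gives
\[
nt\ge(k-1)\big(\cG(A)-\pi t/2\big).
\]
The hypotheses of (b) force $k\to\infty$, so $t\ge(1-o(1))k\,\cG(A)/n$.

For the upper bound, fix $\epsilon\in(0,1)$ and write $A=A'+A''$, where $A'$ keeps the eigenvalues larger than $\epsilon\lambda_1$. The rank of $A'$ is $o(k)$. Applying Theorem~\ref{thm:lowrank} to $A'$ and Corollary~\ref{cor:psd} to $A''$ gives $\kappa(A)\le(1+C\epsilon+o(1))k\,\cG(A)/n$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nonconvex}]
Write $P$ as the Gram matrix of $v_1,\dots,v_n\in\R^q$, so that $\sum_i\|v_i\|^2=q$. Take a $\frac12$-net of the unit sphere with at most $5^q$ points. Assign to each $i$ a net point $\theta$ with $\langle v_i,\theta\rangle\ge\frac78\|v_i\|$. We can split $[n]$ into at most $n/k+5^q\le2n/k$ sets, each of size at most $k$ and with a common net point. Each such set $S$ has $\|P|_S\|\ge\frac34\sum_{i\in S}\|v_i\|^2$. Averaging over the sets gives the claim.
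\end{proof}

\section{Proofs for Section~\ref{sec:indef} on Indefinite Matrices}
\subsection{Lower Bounds}
We start with what hyperbolicity alone provides.

\begin{lemma}\label{lem:hyp}
Let $W\in\cH$ have trace one and eigenvalues $\mu_i$. Then $\mu_i\ge-1/(k-1)$ for all $i$, and
\[
\sum_i\min\{k\mu_i^2,|\mu_i|\}\le4.
\]
In particular, the eigenvalues with $|\mu_i|>1/k$ have $\ell_1$ norm at most $4$, and the others have $\ell_2$ norm at most $2/\sqrt k$.
\end{lemma}
\begin{proof}
By continuity we may assume that $e_1(\mu),\dots,e_k(\mu)>0$. Let $\mu_{\hat i}$ be $\mu$ with entry $i$ deleted. Deleting an entry lowers the degree of this positivity condition by one, so $e_1,\dots,e_{k-1}$ are positive at $\mu_{\hat i}$. We use the identity
\[
j\,e_j(\mu)=e_1(\mu)e_{j-1}(\mu)-\sum_i\mu_i^2\,e_{j-2}(\mu_{\hat i}),
\]
where $e_{-1}=0$. With $j=k$ it gives $\sum_i\mu_i^2e_{k-2}(\mu_{\hat i})\le e_{k-1}(\mu)$. Applied to $\mu_{\hat i}$ with $j=k-1$, it gives
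\[
0<\frac{e_{k-1}(\mu)}{e_{k-2}(\mu_{\hat i})}=\mu_i+\frac{e_{k-1}(\mu_{\hat i})}{e_{k-2}(\mu_{\hat i})}\le\mu_i+\frac{1-\mu_i}{k-1}.
\]
Hence
\[
\sum_i\frac{(k-1)\mu_i^2}{1+(k-2)\mu_i}\le1,
\]
and all denominators are positive. Each term is at most $1$, which forces $\mu_i\ge-1/(k-1)$. Each term is also at least $\frac14\min\{k\mu_i^2,|\mu_i|\}$.
\end{proof}

To prove Theorem~\ref{thm:tail}, we apply \eqref{eq:two} to a random sparse vector $z$ and a vector $y$ that depends on it. Each coordinate of $y$ is a multiple of a difference of two probability densities, so $|y|_W$ is small on average. The densities are modified Riesz products. An even correction keeps them nonnegative without any truncation.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By continuity and scaling, assume that all $W_{ii}>0$ and $\tr W=1$. Obtain $T$ from $W$ by setting the $m$ eigenvalues of largest absolute value to zero, and put $\tau=\|T\|_F$. We may assume that $\tau^2\ge1/(k\ell)$. Since $m>4k$, Lemma~\ref{lem:hyp} gives $\|T\|\le1/k$ and $\|T\|^2\le4/(km)$. Using $4\ell\le e^{2\ell}$, we get
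\begin{equation}\label{eq:flat}
\frac{\|T\|^2}{\tau^2}\le\frac{4\ell}{m}\le\frac{e^{-4\ell}}{k}.
\end{equation}

\emph{The test vectors.} Choose $l\in[n]$ with probability $W_{ll}$. Let $\zeta$ be the $l$th basis vector, divided by $\sqrt{W_{ll}}$ and given a uniformly random sign. Then $\EE\zeta\zeta\T=I$ and $\zeta\T W\zeta=1$. Take $r=\lfloor k/2\rfloor$ independent copies and put
\[
z=(\zeta_1+\dots+\zeta_r)/\sqrt r,
\]
so that $\EE z\T Wz=1$.

Let $T_i$ be column $i$ of $T$. Put $h_i=T_i/\|T_i\|$, or $h_i=0$ if $T_i=0$. Define
\[
u_i(\zeta)=\sqrt{\ell/r}\,\langle h_i,\zeta\rangle,\qquad a_i(\zeta)=1+|u_i(\zeta)|-\EE|u_i|.
\]
Here $u_i$ is odd and $a_i$ is even. Since $\EE|u_i|\le\sqrt{\ell/r}\le1$, both $a_i+u_i$ and $a_i-u_i$ are nonnegative with mean one. Set
\[
F_i^\pm=\prod_{s=1}^r\big(a_i(\zeta_s)\pm u_i(\zeta_s)\big),\qquad y_i=\frac{\|T_i\|}{\tau}\cdot\frac{F_i^+-F_i^-}{2}.
\]

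\emph{The cross term.} Under the density $F_i^\pm$, the $\zeta_s$ are independent with mean $\pm\sqrt{\ell/r}\,h_i$. Thus $\EE[y_iz]=\sqrt\ell\,T_i/\tau$, and
\begin{equation}\label{eq:cross}
\EE\,z\T Wy=\sqrt\ell\,\tr(WT)/\tau=\sqrt\ell\,\tau.
\end{equation}

\emph{The weighted $\ell_1$ term.} The vector $h_i$ lies in the range of $T$, on which $W$ and $T$ agree. Therefore
\[
\EE[F_i^\pm\,z\T Wz]=1+\frac{r-1}{r}\,\ell\,h_i\T Wh_i\le2.
\]
By Jensen's inequality, $\EE[F_i^\pm\sqrt{z\T Wz}]\le\sqrt2$. By Cauchy--Schwarz, $\sum_i\sqrt{W_{ii}}\,\|T_i\|\le\tau$. Together these give
\begin{equation}\label{eq:lone}
\EE\big[\sqrt{z\T Wz}\;|y|_W\big]\le\sqrt2.
\end{equation}

\emph{The quadratic term.} Define PSD matrices $G$ and $H$ by $G_{ij}=\EE a_ia_j$ and $H_{ij}=\EE u_iu_j=(\ell/r)\langle h_i,h_j\rangle$. Their diagonal entries are at most $1+\ell/r$ and $\ell/r$, respectively. By parity, $\EE a_iu_j=0$. So $Y=\EE yy\T$ has entries
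\[
Y_{ij}=\frac{\|T_i\|\|T_j\|}{\tau^2}\cdot\frac{(G_{ij}+H_{ij})^r-(G_{ij}-H_{ij})^r}{2}.
\]
Every surviving term contains a factor $H_{ij}$. With $\circ$ denoting the entrywise product, this means that
\[
Y=\frac{T^2}{\tau^2}\circ M,\qquad M=\frac\ell r\sum_{d\text{ odd}}\binom rd\,H^{\circ(d-1)}\circ G^{\circ(r-d)}.
\]
The matrix $M$ is PSD by the Schur product theorem, and $M_{ii}\le(1+2\ell/r)^r\le e^{2\ell}$. Hence $\tr Y\le e^{2\ell}$. The same theorem gives $T^2\circ M\preceq\|T\|^2I\circ M$, so \eqref{eq:flat} yields $\|Y\|\le e^{-2\ell}/k$. It follows that $\|Y\|_F^2\le\|Y\|\tr Y\le1/k$.

Let $|W|=(W^2)^{1/2}$. Splitting its eigenvalues as in Lemma~\ref{lem:hyp}, we obtain
\begin{equation}\label{eq:quad}
\EE|y\T Wy|\le\tr(|W|Y)\le4\|Y\|+\frac{2}{\sqrt k}\|Y\|_F\le\frac6k.
\end{equation}

Finally, take expectations in \eqref{eq:two}. By \eqref{eq:cross}, \eqref{eq:lone}, \eqref{eq:quad} and Cauchy--Schwarz, $\sqrt\ell\,\tau\le(\sqrt6+2)/\sqrt k<5/\sqrt k$.
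\end{proof}

The function $\tau_m$ is not convex, so to pass from $\cP$ to $\cK$ we use the basis invariant norm
\[
\|X\|_{(m)}=\min\{\|X'\|_*/\sqrt m+\|X''\|_F:\ X=X'+X''\}.
\]
Since $\tau_m(X')\le\|X'\|_*/\sqrt m$, it satisfies
\begin{equation}\label{eq:knorm}
\tau_m(X)\le\|X\|_{(m)},\qquad\sum_{i\le m}s_i(X)\le\sqrt m\,\|X\|_{(m)}.
\end{equation}

\begin{lemma}\label{lem:hull}
If $W\in\cH$, then $\|W\|_{(k)}\le6\tr W/\sqrt k$. If $W\in\cK$ and $m\ge k$, then $\|W\|_{(m)}\le C\tr W/\sqrt{k\ell_m}$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:hyp}, and it implies the second when $m<e^7k$. Otherwise let $\ell=\min\{\lfloor k/2\rfloor,\frac17\log(m/k)\}$ and $m'=\lceil ke^{6\ell}\rceil$. By convexity we may assume that $W\in\cP$ and $\tr W=1$. By Lemma~\ref{lem:hyp}, the $m'$ largest singular values sum to at most $4+2\sqrt{m'/k}\le Ce^{3\ell}$. Theorem~\ref{thm:tail} now gives
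\[
\|W\|_{(m)}\le\frac{Ce^{3\ell}}{\sqrt{ke^{7\ell}}}+\frac5{\sqrt{k\ell}}\le\frac{C}{\sqrt{k\ell_m}}.\qedhere
\]
\end{proof}

\subsection{Upper Bounds}
Put $\bar\kappa(B)=n\kappa(B)-\tr B$. This function is nonnegative, sublinear and basis invariant, and it is unchanged by adding multiples of $I$. If $W\in\cK$, then $\bar\kappa(-W)\le\tr W$.

\begin{lemma}\label{lem:upper}
Let $B\in\Sym$.
\begin{enumerate}
\item[(i)] We have $\bar\kappa(B)\le Ck\|B\|_F$.
\item[(ii)] If $B$ has rank at most $m$, where $m\ge k$, and $p=k\log(em/k)$, then $\bar\kappa(B)\le C(\sqrt p\,\|B\|_F+p\|B\|)$.
\end{enumerate}
\end{lemma}

Part (i) uses the truncation argument of de Leeuw, Katznelson and Kahane \cite{LKK}. Part (ii) uses the standard proof of the restricted isometry property. That property was used to construct locally PSD matrices in \cite{BDMS}.

\begin{proof}
Let $B$ be an $N\times N$ symmetric matrix of trace zero, and let $M=UBU\T$ with $U$ Haar distributed. For a standard Gaussian vector $g$, the length $\|g\|$ is independent of $g/\|g\|$, and $\EE\|g\|^{2p}\ge N^p$. So for every unit vector $x$ and every $p\ge2$, Bernstein's inequality gives
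\begin{equation}\label{eq:moment}
\big(\EE|x\T Mx|^p\big)^{1/p}\le\frac1N\big(\EE|g\T Bg|^p\big)^{1/p}\le\frac CN\big(\sqrt p\,\|B\|_F+p\|B\|\big).
\end{equation}

(i) Let $K$ be the maximum of $\bar\kappa$ on the Frobenius unit ball. It is attained at some $B$ of trace zero. By polarization and \eqref{eq:moment} with $p=4$, some rotation $M$ of $B$ has $\sum_{i,j}M_{ij}^4\le C_0^2/n^2$, where $C_0$ is absolute. Let $M'$ keep the entries of $M$ with absolute value above $2C_0/n$. Then $\|M'\|_F\le1/2$. The matrix $M-M'$ has sparse eigenvalue at most $2C_0k/n$ and trace at least $-2C_0$. Hence $K\le2C_0(k+1)+K/2$, which proves (i).

(ii) Suppose first that $B$ has trace zero and is supported on the first $N$ coordinates, where $k\le N\le2m$. On each support of size $k$ in $[N]$, take a $\frac14$-net of the unit sphere. In total these nets have at most $\binom Nk9^k\le e^{Cp}$ points. By \eqref{eq:moment} and the net estimate, some rotation $M$ of $B$ within $\R^N$ satisfies
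\[
|x\T Mx|\le D/N,\qquad D=C(\sqrt p\,\|B\|_F+p\|B\|),
\]
for all $k$-sparse unit vectors $x\in\R^N$. Let $P$ project onto these $N$ coordinates. Then $W=(D/N)P-M$ lies in $\cP$ and has trace $D$. By Corollary~\ref{cor:psd},
\[
\bar\kappa(B)\le\bar\kappa(-W)+(D/N)\bar\kappa(P)\le CD.
\]

Now let $B$ have any trace, and put $t=\tr B/n$. If $2m\ge n$, apply the above to $B-tI$. Otherwise rotate so that $B=B'\oplus0$ with $B'$ of size $m$. Apply the above to $(B'-tI_m)\oplus(tI_m-B')\oplus0$. Its operator and Frobenius norms are at most a constant times those of $B$. Averaging it over the orthogonal maps of the last $n-m$ coordinates gives exactly $B-tI$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
For the lower bound, let $W=\kappa(A)I-A\in\cK$, which has trace $n\kappa(A)$. If $m_j\ge n$, then $\beta_j=0$. Otherwise $k2^j\le n$ and $\ell_{m_j}\ge2^j\log2$. By \eqref{eq:knorm} and Lemma~\ref{lem:hull},
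\[
\tau_{m_j}(A)\le\|W\|_{(m_j)}+\sqrt n\,\kappa(A)\le\frac{Cn\kappa(A)}{\sqrt{k2^j}}.
\]
Together with $\eta\le\kappa$, this is the lower bound.

For the upper bound, apply Lemmas~\ref{lem:hyp} and~\ref{lem:hull} in the same way to $\eta(A)I-A\in\cH$. This gives
\begin{equation}\label{eq:eta}
k\lambda_1(A)+\sum_{i\le2k}s_i(A)+\sqrt k\,\tau_k(A)\le Cn\eta(A).
\end{equation}
Order the eigenvalues of $A$ by decreasing absolute value, and write
\[
A=A^+-A^-+B_0+\dots+B_J.
\]
Here $A^+$ and $-A^-$ contain the positive and negative eigenvalues among the first $m_0=2k$. For $j<J$, the matrix $B_j$ contains those with index in $(m_j,m_{j+1}]$. The matrix $B_J$ contains the rest.

Corollary~\ref{cor:psd} and \eqref{eq:eta} give $\bar\kappa(A^+)\le Cn\eta(A)$. Also $\bar\kappa(-A^-)\le\tr A^-\le Cn\eta(A)$. For $j<J$ we have $\|B_j\|\le\tau_k(A)\sqrt{2/m_j}$, so Lemma~\ref{lem:upper}(ii) gives
\[
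\bar\kappa(B_j)\le Cn\beta_j(A)+C\,2^j\,2^{-2^{j-1}}\sqrt k\,\tau_k(A).
\]
By \eqref{eq:eta}, the second terms sum to at most $Cn\eta(A)$. Finally $2^J>k/2$, so Lemma~\ref{lem:upper}(i) gives $\bar\kappa(B_J)\le Cn\beta_J(A)$. Summing these bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By \eqref{eq:eta}, $\beta_j(A)\le C2^{j/2}\eta(A)$. Also $\beta_j(A)=0$ unless $2^j\le C\ell_n$. Summing the geometric series in Theorem~\ref{thm:formula} gives the upper bound.

The lower bound is trivial if $n<4k$. Otherwise let $A_*$ have $\lfloor n/2\rfloor$ eigenvalues equal to $1$, as many equal to $-1$, and one zero eigenvalue if $n$ is odd. Lemma~\ref{lem:root}, applied to $A_*+I$, gives $\eta(A_*)\le5\sqrt{k/n}$. Take the largest $j\le J$ with $m_j\le n/2$. Then $2^j\ge c\ell_n$ and $\tau_{m_j}(A_*)^2\ge n/4$. Theorem~\ref{thm:formula} gives $\kappa(A_*)\ge c\sqrt{k\ell_n/n}$.
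\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fw}]
By \eqref{eq:knorm} and Lemma~\ref{lem:hull} with $m=n$, every $W\in\cP$ has $\|W\|_*\le C\sqrt{n/(k\ell_n)}\tr W$. For small enough $c$, it follows that $\tr(W(I+X))\ge0$ for all $W\in\cP$. This proves the first claim.

For the second, let $t=\kappa(A_*)$. The estimate $\eta(A_*)\le5\sqrt{k/n}$ holds for all $n\ge k$, so $0<t\le C\sqrt{k\ell_n/n}$. The matrix $tI-A_*\in\cK$ has inner product $nt-3t\|A_*\|_F^2<0$ with $I+3tA_*$. Hence some rotation of $I+3tA_*$ lies outside the dual cone of $\cP$.
\end{proof}

\section{Conclusions and Future Directions}
Among convex, basis invariant relaxations, the characteristic coefficient is close to optimal for both applications in \cite{Shu}. It loses at most one variable in sparse regression and at most a constant factor in sparse PCA. A larger loss requires $k$ to be large and many more than $k$ eigenvalues to matter. In that case the convex constraints of Lemma~\ref{lem:hull} recover the loss, up to a doubly logarithmic factor. They can be added to the relaxation of a program with any number of constraints.

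\subsection{The Constant for Sparse PCA}
By Theorem~\ref{thm:main}(b), the constant in part (a) is at least $\pi/2$. Our construction stops being sharp when the rank is comparable to $k$.

\begin{question}
Is $\kappa(A)\le\frac\pi2\,\eta(A)$ for every PSD matrix $A$?
\end{question}

\subsection{Many Scales}
The two sides of Theorem~\ref{thm:formula} agree up to a constant when $k$ is bounded, when $A$ has rank $O(k)$, or when $\sum_j\beta_j$ is comparable to its largest term. We have not determined how the scales combine otherwise.

\begin{question}
Is there an explicit function of the eigenvalues that equals $\kappa(A)$, up to an absolute constant factor, for every $A$ of trace zero?
\end{question}

\end{document}
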